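\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Covariance Estimation under Concentrated\\ Differential Privacy: Spectral Error and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial-time $\rho$-zCDP estimators for a covariance matrix $I\preceq\Sigma\preceq KI$ whose sample complexity is optimal up to constant factors. Optimality holds in both relative spectral and relative Frobenius error, for sub-Gaussian distributions and for distributions with only four bounded moments. The main ingredient is a private preconditioner that uses $O(d\sqrt{d+\log K}/\sqrt{\rho})$ samples and needs no moments beyond the second. The corresponding cost in \textsc{CoinPress} is $\tilde O(d\sqrt{d\cdot\log K}/\sqrt{\rho})$.
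\end{abstract}

\section{Introduction}
A covariance matrix is easy to estimate privately once it is known up to a constant factor: whiten the data, discard the long points, and add Gaussian noise to the empirical covariance. The hard part is to obtain that first approximation, which is called a \emph{preconditioner}. Under concentrated differential privacy (zCDP), its cost must depend on a prior bound $I\preceq\Sigma\preceq KI$.

Kamath, Li, Singhal, and Ullman~\cite{KLSU19} build a preconditioner in $O(\log K)$ rounds, and the \textsc{CoinPress} method of Biswas, Dong, Kamath, and Ullman~\cite{BDKU20} makes this strategy simple and practical. Theorem~3.3 of~\cite{BDKU20} estimates a Gaussian covariance to relative Frobenius error $\alpha$ from
\begin{equation}\label{eq:old}
\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\sqrt\rho}+\frac{d^{3/2}\sqrt{\log K}}{\sqrt\rho}\right)
\end{equation}
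samples. The last term is the cost of preconditioning. It arises because each round releases a full noisy covariance matrix and the rounds share the privacy budget. We know of no better zCDP bound in the literature, although packing arguments only require $d\sqrt{\log K}/\sqrt\rho$ samples.

\subsection{Contributions}
We close this gap, remove the hidden logarithms, and weaken the assumptions on the data. The bounds in this section are for constant success probability.

First, we give a polynomial-time preconditioner with sample complexity
\[
O\left(\frac{d^{3/2}+d\sqrt{\log K}}{\sqrt\rho}\right)
\]
(Theorem~\ref{thm:pre}). Up to constants, this saves a factor of $\min\{\sqrt d,\sqrt{\log K}\}$. It only requires the $L_1$ and $L_2$ norms of each one-dimensional marginal to be comparable.

Second, we determine the sample complexity of covariance estimation up to constant factors (Theorems~\ref{thm:main} and~\ref{thm:lb}). For $d\ge2$, $K\ge4$, $\rho\le1$, and small $\alpha$, it is as follows.
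\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{lll}
Data & Relative error & Samples necessary and sufficient\\\hline
Sub-Gaussian & Frobenius & $\dfrac{d^2}{\alpha^2}+\dfrac{d\,(d+\log\frac1\alpha)}{\alpha\sqrt\rho}+\dfrac{d\sqrt{\log K}}{\sqrt\rho}$\\
Sub-Gaussian & Spectral & $\dfrac{d}{\alpha^2}+\dfrac{\sqrt d\,(d+\log\frac1\alpha)}{\alpha\sqrt\rho}+\dfrac{d\sqrt{\log K}}{\sqrt\rho}$\\
Bounded kurtosis & Spectral & $\dfrac{d^{3/2}}{\alpha^2\sqrt\rho}+\dfrac{d\sqrt{\log K}}{\sqrt\rho}$
\end{tabular}
\end{center}
All three upper bounds are attained in polynomial time. The first row sharpens~\eqref{eq:old}. The gain is largest in the other two rows: at constant $\alpha$ and $\rho$, $O(d^{3/2})$ samples suffice even when $K=2^d$, where the iterative bound is $d^2$.

\medskip\noindent\textbf{Approach.}
We precondition in one step. Using linear programming, we compute a non-private estimate that remains stable after $\Theta(n/\sqrt d)$ points of a typical sample have been changed. Adding multiplicative noise gives a mechanism that is private near typical inputs. To extend it to all inputs, we mix it with a \emph{fallback} mechanism that is private everywhere and dominates it up to a factor $e^{O(E)}$, where $E\approx d^2+d\log K$. The mixture has privacy cost $O(Ed/n^2)$, which gives our bound.

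A data-independent fallback would need $E\approx d^2\log K$, which is too large. Ours guesses at most $d$ datapoints, proposes a matrix from them, and makes one attempt at rejection sampling. It almost always fails, but this is harmless, since domination only asks for exponentially small mass in the right places.

\subsection{Problem Formulation}
We receive $X=(X_1,\dots,X_n)\in(\R^d)^n$. Two datasets are \emph{neighbors} if they differ in at most one index. Privacy must hold for all inputs. For accuracy, the points are i.i.d.\ with second-moment matrix $\Sigma=\E[xx^T]$ and $I\preceq\Sigma\preceq KI$. To estimate a centered covariance with unknown mean, apply our estimator to the differences $(X_{2i-1}-X_{2i})/\sqrt2$.

\begin{definition}
Write $\sigma_v^2=v^T\Sigma v$. A distribution is \emph{$L$-sub-Gaussian}, has \emph{kurtosis at most $L$}, or is \emph{$a$-spread} if, respectively, for all $v\ne0$,
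\[
\E\exp\left(\frac{\ip xv^2}{L^2\sigma_v^2}\right)\le2,\qquad \E\ip xv^4\le L\sigma_v^4,\qquad\text{or}\qquad \E|\ip xv|\ge a\sigma_v .
\]
\end{definition}
Each condition implies the next with a suitable constant. For the last implication, H\"older's inequality gives $a=L^{-1/2}$. We treat $L$ and $a\le1$ as known constants, and asymptotic notation hides dependence on them only. Throughout, $\rho\le1$, $\alpha,\beta\le1/2$, and $K\ge2$.

The \emph{relative spectral error} and \emph{relative Frobenius error} of $\hat\Sigma$ are the corresponding norms of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Running times are worst-case, in the usual model with exact real arithmetic, standard matrix and scalar functions, and exact Gaussian and uniform sampling. Convex programs are solved on rational data with polynomially many bits.

\subsection{Related Work}
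The closest results are the zCDP estimators of~\cite{KLSU19,BDKU20}. Mahpud and Sheffet~\cite{MS25} extend the recursive strategy to a class of inputs that includes heavy-tailed samples. Efficient pure DP estimators~\cite{AKTVZ23,HKMN23} also satisfy zCDP, but their bounds contain the term $d^2\log K/\sqrt\rho$. Approximate DP allows one to drop $K$ altogether~\cite{KMSSU22,AL22,KMV22}, and Brown, Hopkins, and Smith~\cite{BHS23} obtain spectral guarantees in that setting from about $d^{3/2}$ samples. These algorithms do not satisfy zCDP. Other work studies absolute error for data in a known ball~\cite{DTTZ14,DLY22,DNM26}, where no preconditioner is needed.

Our construction borrows several ideas. The nested weightings, their interlacing on neighbors, and the form of our stability score follow~\cite{BHS23}, within the propose-test-release framework~\cite{DL09}. Their $\ell_2$ condition tolerates about $n/d$ changes, and we replace it by an $\ell_1$ condition. The same $1/\sqrt d$ threshold appears in $\ell_1$ methods for finding sparse vectors in subspaces~\cite{SWW12,DH14}. Our noise is a heavier-tailed relative of the Gaussian sampling mechanism of~\cite{AKTVZ23}. Mixing with a uniform output is a known way to strengthen a privacy guarantee~\cite{LWMW25}, and Chen, Sridharan, and Steurer~\cite{CSS26} extend pure privacy from good inputs by mixing with a dominating reference distribution. Lemma~\ref{lem:mix} is a zCDP form of that idea. Sum-of-squares scores for exponential mechanisms are due to~\cite{HKM22,HKMN23}, and the analysis of our score adapts the rank argument for design matrices~\cite{BDWY11}. Rejection sampling has also been used to implement exponential mechanisms, for example in~\cite{MKLZ26}.

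Our lower bounds use standard methods: packing~\cite{BS16} and fingerprinting. Fingerprinting bounds with the same powers of $d$ are known for Gaussian covariances under approximate DP~\cite{KMS22,Nar23,PH24}. We give direct zCDP proofs to avoid logarithmic losses and to capture the effect of the tails.

\section{Preliminaries}
Let $D_\tau(P\|Q)=\frac1{\tau-1}\log\int (dP/dQ)^\tau dQ$ be the R\'enyi divergence, and let $\Phi$ be the standard normal distribution function.

\begin{definition}[zCDP~\cite{BS16}]
An algorithm $\cM$ is $\rho$-zCDP if $D_\tau(\cM(X)\|\cM(X'))\le\rho\tau$ for all neighbors $X,X'$ and all $\tau>1$.
\end{definition}

The \emph{sensitivity} of a function is the largest Euclidean distance between its values on neighbors. We use the following properties. The first two also hold for each fixed pair of inputs.

\begin{lemma}[\cite{BS16}]\label{lem:basic}
\begin{enumerate}
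\item Post-processing preserves zCDP, and the parameters add under adaptive composition.
\item Adding $N(0,\sigma^2I)$ to a function of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item $D_\tau$ is jointly quasi-convex, and $D_\tau(P\|R)\le\frac{2\tau}{2\tau-1}D_{2\tau-1}(P\|Q)+D_{2\tau}(Q\|R)$.
\item If $\cM$ is $\rho$-zCDP and $X,X'$ differ in $k$ indices, then $D_\tau(\cM(X)\|\cM(X'))\le k^2\rho\tau$.
\end{enumerate}
\end{lemma}

\section{New Algorithms for Covariance Estimation}\label{sec:alg}
This section describes the algorithms and the role of each component. The proofs are in Appendix~\ref{app:alg}. We use the parameters
\begin{gather*}
r=\frac{2\sqrt d}{a},\qquad m=\left\lfloor\frac{an}{20r}\right\rfloor,\qquad\gamma=\frac{rm}{2n},\qquad \Theta=\{\theta:\kappa^{-1}I\preceq\theta\preceq\kappa KI\},\\
N_0=\lceil C_1d\rceil,\qquad N=\lceil C_1(d+\log\tfrac1\beta)\rceil,\qquad\Lambda=C_2\sqrt d,\qquad E=C_3\,d\,(d+\log\tfrac K\beta).
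\end{gather*}
The constants $\kappa,C_1,C_2,C_3,C_4$ are chosen sufficiently large, in this order. The preconditioner returns the failure symbol $\bot$ unless
\begin{equation}\label{eq:n}
n\ge C_4\sqrt{dE/\rho},
\end{equation}
so we assume~\eqref{eq:n} in its analysis. In particular, $m$ is of order $n/\sqrt d$ and $a/80\le\gamma\le a/40$.

\subsection{A Stable Non-Private Estimate}
We shrink datapoints until none has much influence in any direction. For $c\ge1$, call $w\in[0,1]^n$ \emph{$c$-balanced} for $X$ if
\[
c\,w_i|\ip{X_i}v|\le h_w(v):=\sum_{j=1}^n w_j|\ip{X_j}v|\qquad\text{for all $i\in[n]$ and $v\in\R^d$.}
\]
Since $h_w$ is the support function of $\sum_j[-w_jX_j,w_jX_j]$, this says that $c\,w_iX_i=\sum_jT_{ij}X_j$ for some $|T_{ij}|\le w_j$. The coordinatewise maximum of two $c$-balanced vectors is $c$-balanced. Hence there is a greatest such vector $w^c(X)$, found by a linear program that maximizes $\sum_iw_i$. It is nonincreasing in $c$ and unchanged by invertible linear maps of the data. Define
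\begin{align*}
A(X)&=I+\frac1n\sum_i\omega_iX_iX_i^T,\qquad\text{where}\quad\omega_i=\frac1m\sum_{c=3m}^{4m-1}(w_i^c)^2,\\
u(X)&=\min\left\{1,\ \frac1m\min_{\ell\in\{0,\dots,m\}}\Big(\ell+\#\{i:w_i^{5m-\ell}<\gamma w_i^{2m+\ell}\}\Big)\right\}.
\end{align*}
Call $X$ \emph{regular} if $w_i^{4m}<\gamma w_i^{3m}$ for at most $m$ indices. With $\tilde X_i=\Sigma^{-1/2}X_i$, call $X$ \emph{typical} if every unit vector $v$ satisfies
\begin{align}
\textstyle\frac1n\sum_{i:\|\tilde X_i\|\le r}|\ip{\tilde X_i}v|&\ge a/4,\tag{T1}\\
\textstyle\frac1n\sum_i\min\{1,d/\|\tilde X_i\|^2\}\ip{\tilde X_i}v^2&\le2,\tag{T2}\\
\textstyle\frac1n\sum_i\min\{|\ip{\tilde X_i}v|,2n/m\}&\le2.\tag{T3}
\end{align}
Regularity is used for privacy, and typicality only for accuracy.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item $u$ has sensitivity at most $2/m$. If $u(X)<1$, then $X$ and all its neighbors are regular.
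\item If $X,X'$ are regular neighbors, then $\|A(X')^{-1/2}A(X)A(X')^{-1/2}-I\|_F=O(d/n)$.
\item If $X$ is typical, then $u(X)=0$ and $(4/\kappa)\Sigma\preceq A(X)\preceq(\kappa/4)\Sigma$.
\end{enumerate}
\end{lemma}

We perturb $A(X)$ using the matrix $F$ distribution. For $k\ge d$, let $W_1,W_2$ be independent $d\times d$ standard Wishart matrices with $k$ degrees of freedom, and let $U=(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. For $A\succ0$, let $F_k(A)$ be the law of $\theta=A^{1/2}(U^{-1}-I)A^{1/2}$.

The matrix $U$ has density $b_k^{-1}\det(U(I-U))^{(k-d-1)/2}$ on $0\prec U\prec I$, where $b_k$ is the normalizing constant~\cite[Ch.~5]{GN00}. Inversion of a symmetric matrix $M$ has Jacobian $\det(M)^{-(d+1)}$. So, with respect to the congruence-invariant measure $d\nu=\det(\theta)^{-(d+1)/2}d\theta$, the density of $F_k(A)$ is
\begin{equation}\label{eq:F}
b_k^{-1}\psi(\theta,A)^{k/2},\qquad\text{where}\quad\psi(\theta,A)=\frac{\det\theta\,\det A}{\det(\theta+A)^2}\le1 .
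\end{equation}

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item If $\eps=\|A'^{-1/2}AA'^{-1/2}-I\|_F\le1/2$, then $D_\tau(F_N(A)\|F_N(A'))\le O(N\eps^2)\,\tau$ for all $\tau>1$.
\item A draw $\theta\sim F_N(A)$ satisfies $A/4\preceq\theta\preceq4A$ with probability at least $1-\beta/4$.
\item The density of $F_N(A)$ is at most $e^{2dN}/b_{N_0}$.
\end{enumerate}
\end{lemma}

\subsection{A Private Fallback}
The fallback scores a candidate $\theta\succ0$ by the number of its directions that the data fail to fill. Let $y_i=\theta^{-1/2}X_i$ if this vector has norm at most $\sqrt\kappa\,r$, and let $y_i=0$ otherwise. Write $\Gamma=\frac1n\sum_iy_iy_i^T$.

Consider variables $z_1,\dots,z_n$, which mark deleted points, and a $d\times d$ matrix of variables $B$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $4$ in $(z,B)$ such that
\[
\pE1=1,\qquad\pE[p^2]\ge0,\qquad\pE[(z_i^2-z_i)p]=0,\qquad\pE[(1-\|B\|_F^2)q^2]\ge0
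\]
for all $i$, all $p$ of degree at most $2$, and all $q$ of degree at most $1$. Define
\[
S^*(X,\theta)=\max_{\pE}\left(\pE\tr B-\Lambda\sqrt{R^2+W^2}\right),
\]
where $R,W\ge0$ are given by
\[
R^2=\frac1n\sum_i\pE\|(1-z_i)By_i\|^2,\qquad W^2=\pE\Big[\Big(\frac1n\sum_iz_i\Big)^2\Big].
\]
Our score $S$ is a numerical approximation of $S^*$.

\begin{lemma}\label{lem:score}
There is a deterministic, polynomial-time computable $S(X,\theta)\ge0$ with the following properties.
\begin{enumerate}
\item For each $\theta$, $S(\cdot,\theta)$ has sensitivity at most $2\Lambda/n$.
\item The eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\Gamma$ satisfy $\lambda_j\ge j/(4\Lambda^2)$ whenever $j>4S(X,\theta)^2$.
\item If $X$ is typical and $\kappa^{-1}\Sigma\preceq\theta\preceq\kappa\Sigma$, then $S(X,\theta)\le1/2$.
\end{enumerate}
\end{lemma}

By the second property, a few well-chosen datapoints roughly determine $\theta$ in all but $4S^2$ directions. Guessing the points succeeds with probability $e^{-O(d^2)}$, and guessing each remaining direction costs a factor $K^{O(d)}$. Algorithm~\ref{alg:fallback} turns these guesses into an exact output density.

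\begin{algorithm}[ht]
\caption{One Attempt at Rejection Sampling}\label{alg:fallback}
\textbf{Input:} samples $X_{1\dots n}$\qquad\textbf{Output:} a matrix in $\Theta$, or $\bot$
\begin{algorithmic}[1]
\Procedure{Fallback}{$X$}
\State Draw $h\in\{0,\dots,d\}$ uniformly, then $J=(j_1,\dots,j_h)\in[n]^h$ uniformly.
\State Let $A_J=I+\frac1d\sum_{t=1}^hX_{j_t}X_{j_t}^T$. Draw $\theta\sim F_{N_0}(A_J)$ and let $S=S(X,\theta)$.
\State If $\theta\notin\Theta$ or $h\ne\max\{0,d-\lfloor4S^2\rfloor\}$, \textbf{return} $\bot$.
\For{$t\in[h]$}
\State Let $\Pi_t$ project onto the orthogonal complement of $y_{j_1},\dots,y_{j_{t-1}}$.
\State Let $G_t=\{i:\|\Pi_ty_i\|\ge(h-t+1)/(4\Lambda)\}$. If $j_t\notin G_t$, \textbf{return} $\bot$.
\EndFor
\State Let $p=(d+1)\,e^{-E(1+S)^2}\,\psi(\theta,A_J)^{-N_0/2}\prod_{t=1}^h(n/|G_t|)$.
\State \textbf{return} $\theta$ with probability $p$, and $\bot$ otherwise.
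\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fallback}
In \textsc{Fallback}, always $p\le1$. The output has density $b_{N_0}^{-1}e^{-E(1+S(X,\theta))^2}$ on $\Theta$ with respect to $\nu$, and equals $\bot$ with probability at least $1/2$. The algorithm is $O(Ed/n^2)$-zCDP.
\end{lemma}

\subsection{Private Preconditioning}
We now combine the two parts. The next lemma shows that the cost of switching to a fallback depends only on the logarithm of the domination factor.

\begin{lemma}\label{lem:mix}
Let $\zeta>0$ and $\delta=\Phi(-\zeta)$. Let $\cR$ be $\rho_1$-zCDP. Let $\cM$ satisfy the $\rho_1$-zCDP inequalities on regular neighbors, and suppose $\delta\,\cM(X)\le\cR(X)$ as measures for every regular $X$. Then running $\cM(X)$ with probability
\[
\pi(X)=\frac{\Phi(\zeta-2\zeta u(X))-\delta}{1-\delta},
\]
and $\cR(X)$ otherwise, is $(2\rho_1+16\zeta^2/m^2)$-zCDP.
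\end{lemma}

To ensure domination, the main branch of Algorithm~\ref{alg:pre} checks its own output against the fallback's score.

\begin{algorithm}[ht]
\caption{One Step Private Preconditioning}\label{alg:pre}
\textbf{Input:} samples $X_{1\dots n}$, $K$, $\rho$, $\beta$\qquad\textbf{Output:} a $\rho$-zCDP matrix in $\Theta$, or $\bot$
\begin{algorithmic}[1]
\Procedure{Precondition}{$X,K,\rho,\beta$}
\State Let $\zeta=\sqrt{20E}$. With probability $1-\pi(X)$, \textbf{return} \textsc{Fallback}$(X)$.
\State Draw $\theta\sim F_N(A(X))$ and $\xi\sim N(0,1/(4E))$.\label{ln:a}
\State \textbf{return} $\theta$ if $\theta\in\Theta$ and $S(X,\theta)+\xi\le1$, and $\bot$ otherwise.\label{ln:b}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pre}
\textsc{Precondition} is $\rho$-zCDP and can be implemented in polynomial time. Suppose its input is drawn from an $a$-spread distribution with $I\preceq\Sigma\preceq KI$, and
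\[
n\ge C\left(\frac{d\sqrt{d+\log(K/\beta)}}{\sqrt\rho}+d\log\frac1\beta\right)
\]
for a large enough constant $C$. Then, with probability at least $1-\beta$, it returns $\theta$ with $\Omega(1)\Sigma\preceq\theta\preceq O(1)\Sigma$. For sub-Gaussian data, $d\log\frac1\beta$ may be replaced by $\log\frac1\beta$.
\end{theorem}

\subsection{Private Covariance Estimation}
With a preconditioner in hand, we finish with the Gaussian mechanism, as in~\cite{KLSU19,BDKU20}. We take $n$ to be even.

\begin{algorithm}[ht]
\caption{Private Covariance Estimation}\label{alg:cov}
\textbf{Input:} samples $X_{1\dots n}$, $K$, $\rho$, $\beta$, threshold $T$\qquad\textbf{Output:} a $\rho$-zCDP estimate of $\Sigma$
\begin{algorithmic}[1]
\Procedure{Cov}{$X,K,\rho,\beta,T$}
\State Let $\theta=\textsc{Precondition}(X_{1\dots n/2},K,\rho/2,\beta/2)$. If $\theta=\bot$, \textbf{return} $I$.
\State For $i>n/2$, let $V_i=\theta^{-1/2}X_i$, and replace $V_i$ by $0$ if $\|V_i\|^2>T$.
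\State Draw a symmetric $Y$ with independent $N(0,16T^2/(n^2\rho))$ entries on and above the diagonal.
\State \textbf{return} $\theta^{1/2}Z\theta^{1/2}$, where $Z=\frac2n\sum_{i>n/2}V_iV_i^T+Y$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
\textsc{Cov} is $\rho$-zCDP and runs in polynomial time. Suppose $I\preceq\Sigma\preceq KI$. For suitable constants $C,C'$, its output satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\alpha$ with probability at least $1-\beta$ in each of the following cases.
\begin{enumerate}
\item The distribution is $L$-sub-Gaussian, $T=C'(d+\log\frac1\alpha)$, and
\[
n\ge C\left(\frac{d+\log\frac1\beta}{\alpha^2}+\frac{(d+\log\frac1\alpha)\sqrt{d+\log\frac1\beta}}{\alpha\sqrt\rho}+\frac{d\sqrt{\log K}}{\sqrt\rho}\right).
\]
\item The distribution has kurtosis at most $L$, $T=C'd/\alpha$, and
\[
n\ge C\left(\frac{d\log\frac1\beta}{\alpha^2}+\frac{d\sqrt{d+\log\frac1\beta}}{\alpha^2\sqrt\rho}+\frac{d\sqrt{\log K}}{\sqrt\rho}\right).
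\]
\end{enumerate}
Replacing $\alpha$ by $\alpha/\sqrt d$ gives relative Frobenius error at most $\alpha$.
\end{theorem}

\section{Lower Bounds}\label{sec:lb}
For constant $\beta$, Theorem~\ref{thm:main} cannot be improved, even with unbounded computation. A packing of shear transformations gives the dependence on $K$. The other terms come from fingerprinting, applied either to a Gaussian or to a rare component with large variance. The proof is in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
There are absolute constants $L_0,\alpha_0>0$ such that the following holds for $d\ge2$, $K\ge4$, $\rho\le1$, and $\alpha\le\alpha_0$. Consider a $\rho$-zCDP algorithm that, with probability at least $2/3$, has relative spectral error at most $1/2$ and relative Frobenius error at most $\alpha\sqrt d$. Suppose it does so for every mean-zero distribution with $I\preceq\Sigma\preceq KI$ in a class $\mathcal P$.
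\begin{enumerate}
\item If $\mathcal P$ contains the Gaussians, then $n=\Omega\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\sqrt\rho}+\frac{d\sqrt{\log K}}{\sqrt\rho}\big)$.
\item If $\mathcal P$ contains the $L_0$-sub-Gaussian distributions, then also $n=\Omega\big(\frac{\sqrt d\log(1/\alpha)}{\alpha\sqrt\rho}\big)$.
\item If $\mathcal P$ contains the distributions of kurtosis at most $L_0$, then also $n=\Omega\big(\frac{d^{3/2}}{\alpha^2\sqrt\rho}\big)$.
\end{enumerate}
\end{theorem}
Spectral error $\alpha$ implies the accuracy condition above, and Frobenius error $\alpha$ implies it with $\alpha/\sqrt d$ in place of $\alpha$. This gives all three rows of the table in the introduction, for any fixed $L\ge L_0$.

\section{Conclusions}
The costs of high dimension and of a weak prior bound add in private covariance estimation, whereas in the iterative method they multiply. The optimal rates hold in polynomial time and extend to heavy-tailed data. Our improvement is theoretical: the algorithm solves large semidefinite programs, and we have not optimized its constants. It remains open to attain these rates with a method as light as \textsc{CoinPress}.

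\appendix
\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:stable}}
Let $X,X'$ differ at index $i^*$. If $w$ is $(c+1)$-balanced for $X$, then $h_w(v)$ is at least $c+1$ times its largest summand. Setting $w_{i^*}=0$ therefore gives a $c$-balanced vector for $X'$. Thus
\begin{equation}\label{eq:interlace}
w_i^{c+1}(X)\le w_i^c(X')\qquad(i\ne i^*),
\end{equation}
and the same holds with $X$ and $X'$ exchanged.

\emph{Part 1.} Let $k_\ell(X)$ be the count in the definition of $u$. If $\ell<m$ and $i\ne i^*$ is not counted in $k_\ell(X)$, then
\[
w_i^{5m-\ell-1}(X')\ge w_i^{5m-\ell}(X)\ge\gamma w_i^{2m+\ell}(X)\ge\gamma w_i^{2m+\ell+1}(X').
\]
So $k_{\ell+1}(X')\le k_\ell(X)+1$. If $u(X)<1$, its minimizer has $\ell+k_\ell(X)<m$, and hence $u(X')\le u(X)+2/m$. This inequality is trivial if $u(X)=1$. Finally, $k_\ell$ is nonincreasing in $\ell$, so $u(X)<1$ implies $k_m(X),k_m(X')\le m$, which is regularity.

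\emph{Part 2.} We first show that a regular dataset satisfies
\begin{equation}\label{eq:ratio}
w_i^{4m}\ge\tfrac\gamma2w_i^{3m}\qquad\text{for every }i.
\end{equation}
Write $w=w^{3m}$ and $w'=w^{4m}$. The at most $m$ exceptional indices contribute at most a third of $h_w(v)$, so $h_{w'}\ge\frac{2\gamma}3h_w$. Hence
\[
4m\cdot\tfrac\gamma2w_i|\ip{X_i}v|\le\tfrac{2\gamma}3h_w(v)\le h_{w'}(v).
\]
It follows that $\max\{w',\frac\gamma2w\}$ is $4m$-balanced. Since $w'$ is the greatest such vector, \eqref{eq:ratio} holds.

Put $\eps_1=4/(\gamma^2m)$. By~\eqref{eq:ratio}, $\omega_i\ge(\gamma^2/4)(w_i^{3m})^2$. For $i\ne i^*$, \eqref{eq:interlace} then gives
\[
\omega_i(X')\ge\omega_i(X)-\tfrac1m w_i^{3m}(X)^2\ge(1-\eps_1)\omega_i(X),
\]
and symmetrically. Write $A=A(X)=A_0+H$ and $A'=A(X')=A_0'+H'$, where $H,H'$ are the terms with index $i^*$. We have shown that $(1-\eps_1)A_0\preceq A_0'$ and $(1-\eps_1)A_0'\preceq A_0$.

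Balance and Cauchy--Schwarz give $c^2(w_i^c)^2\ip{X_i}v^2\le n\sum_j(w_j^c)^2\ip{X_j}v^2$. Averaging over $c$ yields $H\preceq\eps_2A$ and $H'\preceq\eps_2A'$, where $\eps_2=n/(9m^2)$. By~\eqref{eq:n}, $\eps_1,\eps_2\le1/2$. Thus $A\preceq2A_0\preceq4A'$ and $-\eps_1A'\preceq A_0-A_0'\preceq2\eps_1A'$. As $H$ and $H'$ have rank at most one,
\[
\|A'^{-1/2}(A-A')A'^{-1/2}\|_F\le2\eps_1\sqrt d+4\eps_2+\eps_2=O(d/n).
\]

\emph{Part 3.} By invariance, we may compute the weights from $\tilde X$. Let $\bar w_i=\min\{1,r/\|\tilde X_i\|\}$. For unit $v$, (T1) gives $h_{\bar w}(v)\ge an/4\ge5mr$, so $\bar w$ is $5m$-balanced.

Next let $w$ be $2m$-balanced, fix a unit $v$, and put $M=\max_iw_i|\ip{\tilde X_i}v|$ and $M_0=2n/m=r/\gamma$. If $M>M_0$, then
\[
\sum_i\min\{|\ip{\tilde X_i}v|,M_0\}\ge\frac{M_0}Mh_w(v)\ge2mM_0=4n,
\]
contradicting (T3). Consequently,
\[
\min\{1,r/\|\tilde X_i\|\}\le w_i^{5m}\le w_i^{2m}\le\min\{1,M_0/\|\tilde X_i\|\}.
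\]
This gives $w^{5m}\ge\gamma w^{2m}$, so $u(X)=0$. The lower bound on the weights, (T1), and Cauchy--Schwarz give $A(X)\succeq(a/4)^2\Sigma$. The upper bound, (T2), and $I\preceq\Sigma$ give $A(X)\preceq(1+2M_0^2/d)\Sigma$. Since $M_0^2=O(d)$, a large constant $\kappa$ suffices.\qed

\subsection{Proof of Lemma~\ref{lem:F}}
\emph{Part 1.} By congruence invariance, take $A'=I$ and $A=I+\Delta$ with $\|\Delta\|_F=\eps$. With $U=(I+\theta)^{-1}$, the log-likelihood ratio from~\eqref{eq:F} is
\[
\ell=\tfrac N2\log\det A-N\log\det(I+U\Delta).
\]
Under $F_N(I)$, we can write $U=V^T\Pi V$. Here $\Pi$ projects onto the first $N$ of $2N$ coordinates, and $V=G(G^TG)^{-1/2}$ for a $2N\times d$ standard Gaussian matrix $G$. The matrix $V$ is distributed as the first $d$ columns of a Haar element of $SO(2N)$.

The map $V\mapsto U$ is $2$-Lipschitz in Frobenius norm. For $0\preceq U\preceq I$ we have $\|(I+U\Delta)^{-1}\|\le2$, so $U\mapsto\log\det(I+U\Delta)$ is $2\eps$-Lipschitz. Hence $\ell$ is $4N\eps$-Lipschitz on $SO(2N)$. Let $g(t)=\log\E e^{t\ell}$. Fact~\ref{ft:lsi}, applied to $e^{t\ell/2}$, gives
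\[
\frac{d}{dt}\frac{g(t)}t=\frac{\operatorname{Ent}(e^{t\ell})}{t^2\,\E e^{t\ell}}\le O(N\eps^2).
\]
Since $g(1)=0$, integration gives $g(\tau)\le O(N\eps^2)\tau(\tau-1)$. The divergence equals $g(\tau)/(\tau-1)$.

\emph{Part 2.} By Fact~\ref{ft:matrix}(1), with probability at least $1-\beta/4$ both Wishart matrices lie between $NI/2$ and $2NI$. Then $I/5\preceq U\preceq4I/5$, and so $I/4\preceq U^{-1}-I\preceq4I$.

\emph{Part 3.} With $N_0$ degrees of freedom, the same bounds on $U$ hold with probability at least $1/2$. Taking the expectation under that law,
\[
b_N/b_{N_0}=\E\det(U(I-U))^{(N-N_0)/2}\ge\tfrac12(2/5)^{dN}\ge e^{-2dN}.
\]
The claim follows from $\psi\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:score}}
The form $(p,q)\mapsto\pE[pq]$ is positive semidefinite on polynomials of degree at most $2$. We may therefore use the Cauchy--Schwarz and triangle inequalities for vectors of such polynomials.

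\emph{Computation.} Evaluation at $(z,B)=(0,0)$ shows that $S^*\ge0$. Also $\pE\tr B\le\sqrt d$, so $x=R^2+W^2$ is at most $1$ at a maximizer. For all $x\ge0$ and $t>0$ we have $\frac12(t+x/t)\ge\sqrt x$. For $x\le1$, some $t\in\{1/n,2/n,\dots,1\}$ lies in $[\sqrt x,\sqrt x+1/n]$, and then $\frac12(t+x/t)\le\sqrt x+1/(2n)$. So
\[
\max_{t\in\{1/n,\dots,1\}}\ \max_{\pE}\left(\pE\tr B-\frac\Lambda2\Big(t+\frac{R^2+W^2}t\Big)\right)\in\left[S^*-\frac\Lambda{2n},\,S^*\right].
\]
Each inner problem is a semidefinite program with polynomially bounded objective coefficients, over a set that does not depend on the data. Use as coordinates the moments of the nonconstant monomials that are multilinear in $z$. These lie in $[-1,1]$. The set also contains a ball of inverse-polynomial radius around the moments of the uniform distribution on $\{0,1\}^n\times[-\frac1{2d},\frac1{2d}]^{d\times d}$. After rounding the objective, the ellipsoid method therefore finds each value to within $\Lambda/(4n)$ in polynomial time. Adding $3\Lambda/(4n)$ to the largest result gives
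\[
S^*\le S\le S^*+\Lambda/n .
\]

\emph{Part 1.} Changing $X_i$ changes only $y_i$. Given $\pE$, define $\pE'[p]=\pE[p|_{z_i=1}]$, which is again a pseudo-expectation, and evaluate it on the new data. The value of $\pE\tr B$ is unchanged, and the $i$th term of $R^2$ vanishes. The value of $W$ grows by at most $\frac1n(\pE(1-z_i)^2)^{1/2}\le\frac1n$. So $S^*$ has sensitivity at most $\Lambda/n$, and $S$ has sensitivity at most $2\Lambda/n$.

\emph{Part 2.} Evaluate at $z=0$ and $B=\Pi/\sqrt j$, where $\Pi$ projects onto the lowest $j$ eigenvectors of $\Gamma$. This gives $S\ge\sqrt j-\Lambda\sqrt{\lambda_j}$. If $j>4S^2$, then $\Lambda\sqrt{\lambda_j}\ge\sqrt j/2$.

\emph{Part 3.} Every point with $\|\tilde X_i\|\le r$ is retained in $y$, and every retained point has $\|\tilde X_i\|\le\kappa r$. By (T1) and (T2), there is a constant $b\ge1$, depending only on $a$ and $\kappa$, such that
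\[
\|y_i\|\le b\sqrt d,\qquad\frac1n\sum_j|\ip{y_j}v|\ge\frac{\|v\|}b\ \text{ for all }v,\qquad b^{-2}I\preceq\Gamma\preceq b^2I.
\]
The middle inequality says that $\frac1n\sum_j[-y_j,y_j]$ contains the ball of radius $1/b$. So $y_i=\sum_jT_{ij}y_j$ with $|T_{ij}|\le b^2\sqrt d/n$. Put $v_i=\Gamma^{-1}y_i$. Then $\sum_iy_iv_i^T=nI$ and $\sum_iv_iv_i^T\preceq nb^2I$. We obtain the polynomial identity
\[
n\tr B=\sum_i(1-z_i)v_i^TBy_i+\sum_{i,j}T_{ij}z_i\cdot(1-z_j)v_i^TBy_j+\sum_{i,j}T_{ij}z_iz_j\cdot v_i^TBy_j .
\]
Apply any $\pE$, and use Cauchy--Schwarz on each sum. The first is at most $\sqrt{nb^2d}\sqrt{nR^2}$. The second is at most $\sqrt{b^4d}\sqrt{n^2b^2R^2}$. For the third, $\pE(z_iz_j)^2=\pE z_iz_j$ gives
\[
\sum_{i,j}T_{ij}^2\,\pE(z_iz_j)^2\le b^4dW^2,\qquad\sum_{i,j}\pE(v_i^TBy_j)^2\le n^2b^4\,\pE\|B\|_F^2\le n^2b^4 .
\]
Altogether, $\pE\tr B\le3b^4\sqrt d\sqrt{R^2+W^2}$. Taking $C_2\ge3b^4$ gives $S^*=0$, so $S\le\Lambda/n\le1/2$.\qed

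\subsection{Proof of Lemma~\ref{lem:fallback}}
\emph{The acceptance probability.} Fix $\theta\in\Theta$. Let $k=\lfloor4S^2\rfloor$ and $h=\max\{0,d-k\}$. At step $t$, put $s=h-t+1\ge1$. The projection $\Pi_t$ has rank at least $k+s$, so Lemma~\ref{lem:score}(2) gives
\[
\frac1n\sum_i\|\Pi_ty_i\|^2=\tr(\Pi_t\Gamma)\ge\sum_{j=k+1}^{k+s}\lambda_j\ge\frac{s^2}{8\Lambda^2}.
\]
Indices outside $G_t$ contribute at most $s^2/(16\Lambda^2)$ to this average, and $\|y_i\|^2\le\kappa r^2$. Hence $|G_t|/n\ge1/(16\Lambda^2\kappa r^2)=\Omega(d^{-2})$. In particular, $G_t$ is never empty, and $\prod_t(n/|G_t|)\le e^{O(d^2)}$.

Suppose $J$ passes all the checks. Each $y_{j_t}$ is nonzero and so equals $\theta^{-1/2}X_{j_t}$. Thus
\[
\bar A:=\theta^{-1/2}A_J\theta^{-1/2}=\theta^{-1}+\frac1d\sum_ty_{j_t}y_{j_t}^T .
\]
Its trace is $O(d)$, so $\det(I+\bar A)\le e^{O(d)}$. The Gram determinant of the $y_{j_t}$ is $\prod_t\|\Pi_ty_{j_t}\|^2$. Using $\theta^{-1}\succeq I/(\kappa K)$ and $h!\ge d^he^{-d}$,
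\[
\det\bar A\ge(\kappa K)^{-(d-h)}\frac{(h!)^2}{(16\Lambda^2d)^h}\ge e^{-O(d)}K^{-k}.
\]
Now $\psi(\theta,A_J)=\det\bar A/\det(I+\bar A)^2$ and $N_0=O(d)$. For large $C_3$, it follows that
\begin{equation}\label{eq:envelope}
(d+1)\,\psi(\theta,A_J)^{-N_0/2}\prod_t\frac n{|G_t|}\le e^{O(d^2+dk\log K)}\le e^{E(1+S)^2/2}.
\end{equation}
Hence $p\le1$.

\emph{The density.} For fixed $\theta$, the products $\prod_t|G_t|^{-1}$ sum to one over the tuples that pass, since they describe choosing each $j_t$ uniformly from $G_t$. The output density is therefore
\[
q_X(\theta)=\sum_{J\text{ passing}}\frac{1}{(d+1)n^h}\cdot\frac{\psi(\theta,A_J)^{N_0/2}}{b_{N_0}}\cdot p=\frac{e^{-E(1+S)^2}}{b_{N_0}} .
\]
By~\eqref{eq:envelope}, the procedure would also be valid with $E/2$ in place of $E$. Its total output probability is at most one, so for every $X$,
\begin{equation}\label{eq:mass}
\int_\Theta b_{N_0}^{-1}e^{-E(1+S(X,\theta))^2/2}\,d\nu\le1 .
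\end{equation}
In particular, $\int q_X\,d\nu\le e^{-E/2}\le1/2$.

\emph{Privacy.} Fix neighbors $X,X'$. Put $\eps=6\Lambda\sqrt E/n\le1$ and $t(\theta)=\sqrt E(1+S(X',\theta))\ge4$. Lemma~\ref{lem:score}(1) gives $|\log(q_X/q_{X'})|\le\eps t$. By~\eqref{eq:mass},
\[
\int|q_X-q_{X'}|\,d\nu\le\sup_{t\ge4}\eps t\,e^{\eps t-t^2/2}\le\eps/2 .
\]
So the log-likelihood ratio at $\bot$ is at most $\eps$ in absolute value.

For $\tau>1$, let $\phi(s)=e^{\tau s}-\tau e^s+\tau-1$. Since $\phi(0)=0$ and $|\phi'(s)|\le\tau(\tau-1)|s|e^{\tau|s|}$, we have $\phi(s)\le\frac12\tau(\tau-1)s^2e^{\tau|s|}$. The quantity $e^{(\tau-1)D_\tau}-1$ is the expectation, on input $X'$, of $\phi$ applied to the log-likelihood ratio. With $x=\tau(\tau-1)\eps^2$, \eqref{eq:mass} gives
\[
e^{(\tau-1)D_\tau}-1\le\frac x2\left(\sup_{t\ge4}t^2e^{\tau\eps t-t^2/2}+e^{\tau\eps}\right)\le\frac x2(1+e^{1/4})e^{\tau^2\eps^2}\le4xe^{2x}\le e^{6x}-1 .
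\]
Here we used $\tau\eps t\le\tau^2\eps^2+t^2/4$, then $t^2e^{-t^2/4}\le1$ for $t\ge4$, and then $\tau^2\eps^2\le2x+1$. Thus $D_\tau\le6\eps^2\tau$, and $\eps^2=O(Ed/n^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:mix}}
Fix neighbors $X,X'$ with output laws $P,P'$. If $u(X)=u(X')=1$, both inputs run $\cR$ and we are done. Otherwise both are regular by Lemma~\ref{lem:stable}(1). Define
\[
Q=\pi(X)\cM(X')+(1-\pi(X))\cR(X').
\]
Quasi-convexity gives $D_\tau(P\|Q)\le\rho_1\tau$.

By domination, $\cR(X')=\delta\cM(X')+(1-\delta)Q_0$ for some probability measure $Q_0$. So $Q$ and $P'$ are both mixtures of $\cM(X')$ and $Q_0$. Their weights on $\cM(X')$ are $\Phi(\zeta-2\zeta u(X))$ and $\Phi(\zeta-2\zeta u(X'))$. They therefore arise from $N(2\zeta u(X),1)$ and $N(2\zeta u(X'),1)$ by the same post-processing: sample from $\cM(X')$ if the value is at most $\zeta$, and from $Q_0$ otherwise. The two means differ by at most $4\zeta/m$, so $D_\tau(Q\|P')\le8\zeta^2\tau/m^2$. Lemma~\ref{lem:basic}(3) completes the proof.\qed

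\subsection{Proof of Theorem~\ref{thm:pre}}
\emph{Privacy.} Let $\cM$ denote Lines~\ref{ln:a} and~\ref{ln:b} of Algorithm~\ref{alg:pre}, and let $\cR$ be \textsc{Fallback}. On regular neighbors, drawing $\theta$ costs $O(Nd^2/n^2)$ by Lemmas~\ref{lem:stable}(2) and~\ref{lem:F}(1). The noisy score costs $O(E\Lambda^2/n^2)$ by Lemma~\ref{lem:score}(1). Since $E\ge dN$, the total is $O(Ed/n^2)$. Lemma~\ref{lem:fallback} gives the same bound for $\cR$ on all neighbors.

Given $\theta$, the test passes with probability at most $e^{-2E(S-1)_+^2}\le e^{8E}e^{-E(1+S)^2}$, because $(1+S)^2\le8+2(S-1)_+^2$. By Lemma~\ref{lem:F}(3), the density of $\cM(X)$ on $\Theta$ is at most $e^{10E}$ times that of $\cR(X)$. The same comparison holds at $\bot$, where $\cR(X)$ has mass at least $1/2$. As $\delta=\Phi(-\sqrt{20E})\le e^{-10E}$, Lemma~\ref{lem:mix} applies. The resulting privacy parameter is $O(Ed/n^2+E/m^2)=O(Ed/n^2)$, which is at most $\rho$ by~\eqref{eq:n}.

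\emph{Accuracy.} We claim that $X$ is typical with probability at least $1-\beta/4$. For $\tilde x=\Sigma^{-1/2}x$ and unit $v$, Cauchy--Schwarz and Markov's inequality give
\[
\E\big[|\ip{\tilde x}v|\,\mathbf 1\{\|\tilde x\|>r\}\big]\le\sqrt d/r=a/2 .
\]
Also $\E(|\ip{\tilde x}v|-2/a)_+\le a/8$, since $(s-t)_+\le s^2/(4t)$. So (T1) follows from Fact~\ref{ft:uniform}, applied to $\tilde x\mathbf 1\{\|\tilde x\|\le r\}$ at level $2/a$, where the mean is at least $3a/8$. Applying the same fact to $\tilde x$ at level $2n/m=O(\sqrt d)$ gives (T3). Applying Fact~\ref{ft:matrix}(2) to $\min\{1,\sqrt d/\|\tilde x\|\}\,\tilde x$ gives (T2). These steps need $O(d\log(2d/\beta))$ samples, which the hypothesis provides because $d\log d=O(d^{3/2})$.

The proof of (T1) needs only $O(d+\log\frac1\beta)$ samples. For sub-Gaussian data, this many samples also give $\frac1n\sum_i\tilde X_i\tilde X_i^T\preceq2I$ by Fact~\ref{ft:matrix}(1), which implies (T2) and (T3).

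On a typical input, $u(X)=0$, so the fallback runs with probability at most $2\delta\le\beta/4$. By Lemmas~\ref{lem:stable}(3) and~\ref{lem:F}(2), $\kappa^{-1}\Sigma\preceq\theta\preceq\kappa\Sigma$ except with probability $\beta/4$. In that case $\theta\in\Theta$ and $S(X,\theta)\le1/2$, so the test fails with probability at most $e^{-E/2}\le\beta/4$.

\emph{Running time.} The algorithm solves $O(n)$ linear programs, evaluates $S$ once, and otherwise performs linear algebra. To bound the bit length of the linear programs, preprocess each point as follows. Round it to a rational grid of spacing $\Theta(a/\sqrt d)$, moving it by at most $a/4$, and then double it. Since $\Sigma\succeq I$, the new distribution is $(a/2)$-spread and has second moment between $\Sigma$ and $7\Sigma$. It remains $O(1)$-sub-Gaussian if the original was. Next, replace by zero any point of squared norm above $14ndK/\beta$. By Markov's inequality, this changes the sample with probability at most $\beta/2$. Pointwise preprocessing preserves privacy, and the analysis above applies with parameters $(a/2,7K,\beta/2)$.\qed

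\subsection{Proof of Theorem~\ref{thm:main}}
The empirical matrix in Algorithm~\ref{alg:cov} has sensitivity at most $4T/n$, so releasing $Z$ is $\rho/2$-zCDP. Privacy and running time now follow from Theorem~\ref{thm:pre} and composition.

In both cases, $n/2$ meets the requirement of Theorem~\ref{thm:pre}. Condition on the success of the preconditioner, and let $V=\theta^{-1/2}x$ for a fresh sample $x$. The relative spectral error is $O(\|Z-\E VV^T\|)$. We split this into bias, sampling error, and noise.

By Cauchy--Schwarz, the truncation bias in any unit direction is $O(\Pr[\|V\|^2>T]^{1/2})$. In the sub-Gaussian case, Fact~\ref{ft:matrix}(1) with one sample makes this an arbitrarily small multiple of $\alpha$ for large $C'$. In the kurtosis case the same conclusion follows from $\E\|V\|^4=O(d^2)$ and Markov's inequality.

Truncation does not increase the magnitude of any marginal. In the sub-Gaussian case, the sampling error is therefore $O(\sqrt{(d+\log(1/\beta))/n})$ by Fact~\ref{ft:matrix}(1). In the kurtosis case, $\E[\|V\|^2VV^T]\preceq O(d)I$, so Fact~\ref{ft:matrix}(2) bounds it by
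\[
O\left(\sqrt{\frac{d\log(2d/\beta)}n}+\frac{T\log(2d/\beta)}n\right).
\]
Finally, $\|Y\|=O(T\sqrt{d+\log(1/\beta)}/(n\sqrt\rho))$ by Fact~\ref{ft:matrix}(3). The sampling and noise bounds each fail with probability at most $\beta/4$. For large $C$, and using $d\log d=O(d^{3/2})$ again, the relative error is at most $\alpha$.\qed

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{A Fingerprinting Lemma}
\begin{lemma}\label{lem:fp}
There is an absolute constant $\eps_0>0$ such that the following holds for $q,\eta,\rho\in(0,1]$. For symmetric $H$ with $\|H\|\le1$, let $P_H$ draw from $N(0,2I+\eta H)$ with probability $q$ and return $0$ otherwise. Suppose that, for every such $H$, a $\rho$-zCDP algorithm given $n$ samples from $P_H$ satisfies $\|\hat H-H\|_F\le\eps_0\sqrt d$ with probability at least $2/3$. Then
\[
n=\Omega\left(\frac d{q\eta^2}+\frac{d^{3/2}}{q\eta\sqrt\rho}\right).
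\]
\end{lemma}
\begin{proof}
Run the algorithm on $O(\log(1/\eps_0))$ disjoint samples. Choose an output within $2\eps_0\sqrt d$ of a majority of the outputs, or $0$ if there is none, and project it onto the symmetric matrices of spectral norm at most $1$. This preserves privacy and multiplies $n$ by a constant. We may thus assume that $\|\hat H-H\|_F^2\le4d$ always and that $\E\|\hat H-H\|_F^2\le13\eps_0^2d$.

Identify the symmetric matrices isometrically with $\R^k$, where $k=d(d+1)/2$. Let $\varphi$ be the density of $N(0,s^2I_k)$, with $s^2=\Theta(1/d)$ small enough that $\|H\|\le1/2$ with probability at least $1/2$. Let $\chi(H)=\min\{1,2(1-\|H\|)_+\}$, and take the prior density $f\propto\chi^2\varphi$. As $\chi$ is $2$-Lipschitz,
\[
\mathcal J:=\int\frac{\|\nabla f\|_F^2}f\le2\,\E_\varphi\left\|2\nabla\chi-\chi H/s^2\right\|_F^2\le64+4k/s^2=O(d^3).
\]
The function $\mu(H)=\E_H\hat H$ is smooth, because $\hat H$ is bounded. Integration by parts gives
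\[
k-\int f\operatorname{div}\mu=\int\ip{\nabla f}{\mu(H)-H}\le\sqrt{13\eps_0^2d\,\mathcal J}\le k/2
\]
for small $\eps_0$. Fix $H$ with $\operatorname{div}\mu(H)\ge k/2$.

Let $V=2I+\eta H\succeq I$. The gradient in $H$ of the log-likelihood of a sample is $g(x)=\frac\eta2(V^{-1}xx^TV^{-1}-V^{-1})$ for $x\ne0$, and $g(0)=0$. Conditional on $x\ne0$, it has mean zero and satisfies $\E\ip B{g(x)}^2\le\eta^2\|B\|_F^2/2$ for symmetric $B$. Differentiating under the integral,
\[
k/2\le\operatorname{div}\mu(H)=\sum_i\E\ip{\hat H-H}{g(X_i)} .
\]
Cauchy--Schwarz bounds the right side by $\sqrt{4d}\sqrt{nq\eta^2k/2}$, which gives the first term of the lemma.

For the second term, condition on $X_i\ne0$, and let $\hat H'$ be the output when $X_i$ is replaced by $0$. Since $\hat H'$ is independent of $X_i$, the statistic $\ip{\hat H'-H}{g(X_i)}$ has mean zero and second moment at most $2\eta^2d$. The $\chi^2$-divergence of $(X,\hat H)$ from $(X,\hat H')$ is at most $e^{2\rho}-1\le7\rho$. By Cauchy--Schwarz, the conditional mean of $\ip{\hat H-H}{g(X_i)}$ is at most $\eta\sqrt{14\rho d}$. Hence $k/2\le nq\eta\sqrt{14\rho d}$.
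\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\emph{Part 1.} Apply Lemma~\ref{lem:fp} with $q=1$, $\eta=3\alpha/\eps_0$, and $\hat H=(\hat\Sigma-2I)/\eta$. This gives the first two terms. They dominate the third when $K$ is bounded, so assume that $K$ is large.

Let $d_1=\lfloor d/2\rfloor$, $d_2=\lceil d/2\rceil$, and $t=K^{1/4}-1$. By a volume argument, there are at least $(t/2)^{d_1d_2}$ matrices $M\in\R^{d_2\times d_1}$ with $\|M\|\le t$ and pairwise spectral distances at least $2$. Set
\[
G_M=\begin{pmatrix}I&0\\M&I\end{pmatrix},\qquad\Sigma_M=\sqrt K\,G_MG_M^T .
\]
Both $G_M$ and $G_M^{-1}=G_{-M}$ have norm at most $K^{1/4}$, so $I\preceq\Sigma_M\preceq KI$. For $M\ne M'$ we have $\|G_{M'}^{-1}G_M\|^2=\|G_{M-M'}\|^2\ge5$, and so $\Sigma_M\not\preceq3\Sigma_{M'}$. Hence the sets $O_M$ of outputs with relative spectral error at most $1/2$ for $\Sigma_M$ are disjoint.

For each $M$, some input produces an output in $O_M$ with probability at least $2/3$. By Lemma~\ref{lem:basic}(4) with $\tau=2$ and Cauchy--Schwarz, the all-zero input does so with probability at least $\frac49e^{-2n^2\rho}$. Summing over $M$ gives $2n^2\rho\ge d_1d_2\log(t/2)-\log(9/4)=\Omega(d^2\log K)$.

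\emph{Parts 2 and 3.} Let $\eta=1$ and $c_1=8/\eps_0$. For a parameter $s\ge1$, let $q=c_1\alpha/s$. We take $\alpha_0\le c_1^{-2}$. Transform each sample $x\sim P_H$ into
\[
x'=g+\sqrt s\,x\,\mathbf 1\{\|x\|^2\le c_2d\},\qquad g\sim N(0,I)\text{ independent}.
\]
This has mean zero and covariance $\Sigma'=I+c_1\alpha(2I+H-V')$, where $V'$ is the part of the Gaussian second moment removed by truncation. Cauchy--Schwarz and Markov's inequality give $\|V'\|\le9/\sqrt{c_2}\le\eps_0/2$ for a large constant $c_2$. Also $I\preceq\Sigma'\preceq4I$. An estimate of $\Sigma'$ with relative Frobenius error $\alpha\sqrt d$ therefore yields $\hat H=(\hat\Sigma-I)/(c_1\alpha)-2I$ with error at most $\eps_0\sqrt d$. Provided that the law of $x'$ belongs to $\mathcal P$, Lemma~\ref{lem:fp} gives
\[
n=\Omega\big(s\,d^{3/2}/(\alpha\sqrt\rho)\big).
\]

It remains to choose $s$. Let $\xi$ be the marginal of $x'-g$ in a unit direction. For Part~2, we may assume $\log(1/\alpha)\ge d$, since otherwise Part~1 suffices. Take $s=\log(1/\alpha)/d$. Then $\E e^{\xi^2/(2c_2)}\le1+q\alpha^{-1/2}\le2$, so $x'$ is $O(1)$-sub-Gaussian. For Part~3, take $s=1/\alpha$. Then $\E\xi^4\le27qs^2=27c_1$, so $x'$ has kurtosis $O(1)$.\qed

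\section{Concentration Inequalities and Tail Bounds}
We collect the known inequalities used above. The first follows from symmetrization, the contraction principle, and the bounded differences inequality.

\begin{fact}\label{ft:uniform}
Let $V_1,\dots,V_n$ be i.i.d.\ with $\E\|V_1\|^2\le d$, and let $T>0$. With probability at least $1-\beta$, for all unit $v$, the average of $\min\{|\ip{V_i}v|,T\}$ is within $4\sqrt{d/n}+T\sqrt{\log(1/\beta)/(2n)}$ of its expectation.
\end{fact}

\begin{fact}[\cite{Ver12,Tro12}]\label{ft:matrix}
Let $V_1,\dots,V_n$ be i.i.d.\ copies of $V\in\R^d$, and let $\Delta=\frac1n\sum_iV_iV_i^T-\E VV^T$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item If $\E\exp(\ip Vv^2/C)\le2$ for all unit $v$ and a constant $C$, then $\|\Delta\|=O(\sqrt t+t)$, where $t=(d+\log\frac1\beta)/n$.
\item If $\|V\|^2\le T$ and $\E[\|V\|^2VV^T]\preceq\sigma^2I$, then $\|\Delta\|=O(\sigma\sqrt t+Tt)$, where $t=\log(2d/\beta)/n$.
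\item A symmetric $d\times d$ matrix with independent $N(0,\sigma^2)$ entries on and above the diagonal has spectral norm $O(\sigma\sqrt{d+\log(1/\beta)})$.
\end{enumerate}
\end{fact}

\begin{fact}[Theorem 5.16 of~\cite{Mec19}]\label{ft:lsi}
For $k\ge3$ and smooth $f$ on $SO(k)$, equipped with Haar measure and the Frobenius metric,
\[
\operatorname{Ent}(f^2):=\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\le O(1/k)\,\E\|\nabla f\|_F^2 .
\]
\end{fact}

\end{document}
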